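# A characterization of the lasso in regression with compositional or unconstrained covariates

Claude

*Autonomous unpublished manuscript*

## Summary

The $\ell_1$-regularized estimator for the linear log-contrast model is known to be scale, permutation and selection invariant. We prove a converse. Suppose that a procedure has these invariances, is orthogonally invariant, always selects an identifiable model, and is continuous in the sense in which the lasso is. Then, for any number of components and almost all data, it returns a scalar multiple of a point on the lasso path. The same characterization holds in ordinary linear regression. No objective function, convexity or differentiability is assumed. Consequently, the irrepresentability condition is necessary for sign consistency of every such procedure, and none has the strong oracle property on a design in general position, not even an orthogonal one.

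*Some key words*: Axiomatic characterization; Compositional data; Irrepresentability condition; Lasso; Log-contrast model; Oracle property; Selection invariance.

## 1. Introduction

The lasso (Tibshirani, 1996) has two well-known defects. It recovers the true model only under an irrepresentability condition (Zhao & Yu, 2006; Zou, 2006; Wainwright, 2009), and it biases the coefficients that it retains. Best subset selection avoids both but reacts discontinuously to the data (Breiman, 1996). Fan & Li (2001) called for sparsity, unbiasedness and continuity together. Concave penalties deliver these on designs that are sufficiently well conditioned (Fan & Li, 2001; Zhang, 2010), which leaves open what is possible for a procedure that behaves well on all designs.

Compositional data suggest how to pose this question. Lin et al. (2014) adapted the lasso to the log-contrast model of Aitchison & Bacon-Shone (1984), and supported their estimator by three invariance properties. The third, selection invariance, requires that discarding unselected components should not alter the estimate. They then proved sign consistency under a compositional irrepresentability condition. We ask which other procedures have these invariances, and whether any of them can dispense with that condition.

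We show that, given orthogonal invariance, continuity and identifiability of the selected model, there is essentially no other procedure. The $\ell_1$ penalty and the squared error loss both follow from requirements that mention neither. All that remains free is a data-dependent choice of the tuning parameter and of one common scale factor.

That the lasso has a unique fit and a solution supported on independent columns is well known (Osborne et al., 2000; Tibshirani, 2013). Schneider & Tardivel (2022) and Everink et al. (2024) study uniqueness and well-posedness for given polyhedral penalties. These results deduce properties from a criterion, whereas we deduce the criterion from the properties. The closest impossibility theorem known to us is that of Xu et al. (2012), who use duplicated features to show that an algorithm which discards redundant features cannot be uniformly stable. Their theorem counts against the lasso as well, and does not distinguish it from its competitors. Our approach is in the tradition of Csiszár (1991), who derived least squares and maximum entropy from axioms, and selection invariance is an analogue of independence of irrelevant alternatives in Nash (1950).

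## 2. Selection procedures and their invariances

Let $y\in\mathbb R^n$ be the response and $Z=(z_1,\ldots,z_p)$ the $n\times p$ design. We treat two models together. In the log-contrast model, $Z$ holds the logarithms of the components, not necessarily normalized, and the coefficients lie in $E_p=\{\beta\in\mathbb R^p:1^{\mathrm T}\beta=0\}$. In the linear model, $E_p=\mathbb R^p$. A design is *regular* if $\beta\mapsto Z\beta$ is injective on $E_p$. This means that its columns are affinely independent in the first model and linearly independent in the second.

The sample size $n$ is fixed. A *procedure* assigns an estimate $\hat\beta(y,Z)\in E_p$ to every $y$ and every design with any number of columns. Its fit is $f(y,Z)=Z\hat\beta(y,Z)$, and $\hat S$ denotes its support. We consider the following requirements.

*Property* 1. Scale invariance: in the log-contrast model, $\hat\beta(y,Z+x1^{\mathrm T})=\hat\beta(y,Z)$ for all $x\in\mathbb R^n$. In the linear model we require instead that changing the sign of a column leaves the fit unchanged.

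*Property* 2. Permutation invariance: reordering the columns leaves the fit unchanged.

*Property* 3. Selection invariance: $\hat\beta(y,Z_A)=\hat\beta(y,Z)_A$ for every nonempty $A\supset\hat S$.

*Property* 4. Orthogonal invariance: $\hat\beta(Qy,QZ)=\hat\beta(y,Z)$ for every orthogonal matrix $Q$.

*Property* 5. Parsimony: $Z_{\hat S}$ is regular whenever $\hat S$ is nonempty.

*Property* 6. Continuity: (a) the fit is continuous in $(y,Z)$; (b) for each fixed $Z$, the estimate $\hat\beta(Wy,WZ)$ is continuous in $(y,W)$, where $W$ ranges over positive diagonal matrices.

Properties 1–3 are those of Lin et al. (2014), with the second imposed only on the fit so that ties may be broken by the order of the columns. Property 4 says that the data enter through their sums of squares and products, as they do in the Gaussian likelihood. Property 5 says that the selected model is identifiable.

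Property 6 has two parts because the coefficients of a parsimonious procedure can be expected to jump when one column passes through another. We therefore ask that the fit be continuous under all perturbations, but the coefficients only under perturbations of the responses and the case weights.

## 3. Examples

### 3·1. *The lasso*

Consider the problem

$$
\min_{\beta\in E_p}\ \tfrac12\|y-Z\beta\|_2^2+\lambda\|\beta\|_1 . \tag{1}
$$

Its solutions for $\lambda\geqslant0$ form the lasso path, where $\lambda=0$ admits every least squares solution. In the log-contrast model, (1) defines the estimator of Lin et al. (2014), up to the scaling of $\lambda$.

**Proposition 1.** *For fixed $\lambda>0$, the lexicographically smallest solution of* (1) *has Properties* 1–6.

The properties are retained if $\lambda$ is a positive continuous function of $\|y\|_2$. They are also retained if the estimate is multiplied by a nonvanishing continuous function of $\|f\|_2$ and $y^{\mathrm T}f$. A characterization must therefore allow a data-dependent tuning parameter and scale factor.

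### 3·2. *Procedures that lack one property*

Each of the following procedures departs from the lasso path by giving up one requirement. The elastic net (Zou & Hastie, 2005) lacks only Property 5. Replacing the loss in (1) by $\|y-Z\beta\|_4^4$ loses only Property 4. Apart from ties, least squares with an $\ell_0$ penalty lacks only Property 6. In the linear model, the penalty $\sum_j(1+\|z_j\|_2)|\beta_j|$ loses only continuity in the case weights.

For Property 3, take the lasso fit $f$ and apply the lasso again to the response $2y-f$, as in the iteration of Osher et al. (2005). By Proposition 1, this procedure has the other five properties. In the linear model with orthonormal columns, its $j$th coefficient is zero if $|z_j^{\mathrm T}y|\leqslant\lambda/2$ and equals $z_j^{\mathrm T}y$ if $|z_j^{\mathrm T}y|\geqslant\lambda$. Thus sparsity, unbiasedness and continuity are compatible once selection invariance is abandoned.

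## 4. Theoretical properties

### 4·1. *The characterization*

We exclude a null set of data, which does not depend on the procedure.

*Condition* 1. (i) The design is in general position, meaning that $Z_A$ is regular whenever $\dim E_{|A|}\leqslant n$. (ii) The marginal scores are distinct. In the log-contrast model these are the numbers $z_j^{\mathrm T}y$; in the linear model they are the numbers $|z_j^{\mathrm T}y|$, which must also be nonzero.

**Theorem 1.** *Let $n\geqslant7$, and let a procedure for either model have Properties* 1–6. *For every $p$ and all $(y,Z)$ satisfying Condition* 1, *there exist $\alpha,\gamma\in\mathbb R$ and $\lambda\geqslant0$, with $\gamma=0$ in the linear model, such that*

$$
\begin{aligned}
z_j^{\mathrm T}(\alpha y-Z\hat\beta)-\gamma&=\lambda\,\mathrm{sgn}(\hat\beta_j)&&(j\in\hat S),\\
|z_j^{\mathrm T}(\alpha y-Z\hat\beta)-\gamma|&\leqslant\lambda&&(j\notin\hat S).
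\end{aligned} \tag{2}
$$

*Hence either $\hat\beta=0$, or $\alpha\neq0$ and $\hat\beta/\alpha$ solves* (1) *with tuning parameter $\lambda/|\alpha|$.*

In particular, every model that the procedure selects on such data occurs on the lasso path. Since the conclusion is pointwise, it survives any data-driven choice among procedures with Properties 1–6, for instance by crossvalidation or an information criterion.

The proof begins by replacing a selected column with two nearby copies. Parsimony forces a choice between them, and continuity forces indifference along a hyperplane of directions. These directions generate a Lie algebra of transformations that preserve the fit. Classifying this algebra reveals a linear function of the coefficients that acts as a penalty, and symmetry identifies that function as the $\ell_1$ norm. A connectedness argument then gives the inequalities in (2).

### 4·2. *Consequences for model selection*

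Let $y=Z\beta^*+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I)$ and $\sigma>0$. Suppose that $\beta^*\in E_p$ has support $S$ of size $k$, with $1\leqslant k<\min(n,p)$, and put $s=\mathrm{sgn}(\beta_S^*)$. In the log-contrast model, let $\bar z$ and $\bar s$ be the averages of $z_j$ and $s_j$ over $S$; in the linear model, set both to zero.

Let $P$ be the orthogonal projection onto the span of $\{z_j-\bar z:j\in S\}$. Let $\theta$ be the vector in that span with $(z_j-\bar z)^{\mathrm T}\theta+\bar s=s_j$ for $j\in S$, and define

$$
\eta_j=(z_j-\bar z)^{\mathrm T}\theta+\bar s,\qquad \zeta_j=(z_j-\bar z)^{\mathrm T}(I-P)\varepsilon\qquad(j\notin S).
$$

Then $\|\eta\|_\infty$ is the quantity that must be below one in Condition 1 of Lin et al. (2014) or, for the linear model, in the condition of Zhao & Yu (2006). The oracle estimator is least squares on $S$, with fit $Py$.

**Theorem 2.** *Let $n\geqslant7$, let $Z$ be in general position, and let the procedure have Properties* 1–6.

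(i) *If $\|\eta\|_\infty\geqslant1$, then $\mathrm{pr}\{\mathrm{sgn}(\hat\beta)=\mathrm{sgn}(\beta^*)\}\leqslant1/2$, however strong the signal.*

(ii) *Almost surely on the event of sign recovery, $Z\hat\beta=\alpha(Py-t\theta)$ for scalars $\alpha$ and $t$ with $|t|\geqslant\max_{j\notin S}|\zeta_j|/(1+|\eta_j|)$.*

(iii) *If $\dim E_k\geqslant2$, then $\hat\beta$ equals the oracle estimator with probability zero.*

To interpret (ii), suppose that $Z^{\mathrm T}Z=nI$, that $p\to\infty$, and that $\beta_S^*$ is fixed and not proportional to $q=s-\bar s1$. Then $\theta=Z_Sq/n$, $\eta_j=\bar s$, and $\max_j|\zeta_j|$ is of order $(n\log p)^{1/2}$. Under sign recovery, $\hat\beta_S$ is therefore proportional to $\beta_S^*-(t/n)q+O_{\mathrm p}(n^{-1/2})$, with $|t|/n$ at least of order $\{(\log p)/n\}^{1/2}$. No rescaling removes this error. Thus the estimation rate of Lin et al. (2014) cannot be improved by any sign consistent procedure in the class.

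**Corollary 1.** *Let $Z$ have independent standard normal entries, independent of $\varepsilon$. Suppose that $n\to\infty$, $p-k\to\infty$ and, for a constant $c<2$,*

$$
n\leqslant c\,k\,\frac{1+|\bar s|}{1-|\bar s|}\,\log(p-k).
$$

*Then the probability of sign recovery tends to zero for all procedures with Properties* 1–6.

For the ordinary lasso, Theorem 2(i) and Corollary 1 are essentially due to Wainwright (2009), whose calculations we follow once (2) is available. In the log-contrast model, the fraction in Corollary 1 is the ratio of the sizes of the two sign groups. A contrast of one component against $k-1$ others therefore needs a sample of order $k^2\log(p-k)$.

## 5. Discussion

A method that selects models off the lasso path must give up at least one of Properties 1–6, and §3·2 shows several ways of doing so. Within the class, any statement that holds simultaneously along the path applies to every procedure. An example is the trade-off between true and false discoveries of Su et al. (2017), provided that $\lambda/|\alpha|$ stays bounded away from zero, as their theorem requires.

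Theorem 1 does not say which functions of the data can serve as $\alpha$ and $\lambda$. Nor does it cover logistic or robust regression, where Property 4 fails. It would be interesting to know whether an $\ell_1$ penalty is still forced in those settings.

## Appendix

*Proof of Proposition* 1. The solutions form a polytope and share one fit, which gives Properties 1, 2 and 4. If the chosen solution vanishes outside $A$, the solutions for $Z_A$ are exactly those for $Z$ that vanish outside $A$. This gives Property 3.

Suppose that $v\in E_p$ is supported on $\hat S$ and $Zv=0$. Optimality gives $\mathrm{sgn}(\hat\beta)^{\mathrm T}v=0$, so $\hat\beta\pm\epsilon v$ are solutions for small $\epsilon$. Lexicographic minimality forces $v=0$, which is Property 5.

Solutions satisfy $\|\beta\|_1\leqslant\|y\|_2^2/(2\lambda)$, limits of solutions are solutions, and the fit is unique. This gives Property 6(a).

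Finally, $\hat\beta(Wy,WZ)$ is obtained by minimizing $\|\beta\|_1,\beta_1,\ldots,\beta_p$ in turn over $\{\beta\in E_p:Z\beta=W^{-1}f(Wy,WZ)\}$. Each step is a linear program with a fixed constraint matrix, whose right-hand side includes the earlier optimal values. The value of a bounded linear program is continuous over feasible right-hand sides, so Property 6(b) follows by induction. □

### *Notation and basic facts*

Until Theorem 1 is proved, $y$ is fixed and suppressed. We identify a design $T=(t_1,\ldots,t_r)$ with the linear map that it induces on $E=E_r$, as Property 1 permits, and put $d=\dim E$. Its range and inverse refer to this map. With $e_j$ the $j$th coordinate vector, $T+xe_j^{\mathrm T}$ is the result of adding $x$ to column $j$. Linear maps of a subspace $V\subset\mathbb R^n$ are extended by the identity on $V^\perp$. Call $T$ *full* if $\hat\beta(T)$ has no zero entry. Four facts will be used repeatedly.

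(F1) By Property 6(a), $\hat\beta$ is continuous on regular designs. Full designs are regular and form an open set.

(F2) Repeating a column does not change the fit, by Properties 2, 3 and 5.

(F3) Call a path $M_t$ of invertible matrices *admissible* if it is a concatenation of paths $e^{tA}e^{tB}M$, with $A$ skew-symmetric and $B$ symmetric. Then $\hat\beta(M_tZ)$ is continuous in $t$ for every $Z$. Indeed, if $B=Q\Lambda Q^{\mathrm T}$ is a spectral decomposition, Property 4 gives

$$
\hat\beta(y,e^{tA}e^{tB}MZ)=\hat\beta(Q^{\mathrm T}e^{-tA}y,\ e^{t\Lambda}Q^{\mathrm T}MZ),
$$

and Property 6(b) applies. By the polar decomposition, every path in $\mathrm{GL}(V)$ can be approximated uniformly by admissible paths in $\mathrm{GL}(V)$ with the same endpoints.

(F4) Let $Z$ be regular. Let $u_0,\ldots,u_l$ be the vertices of a regular simplex centred at zero, in an $l$-dimensional space orthogonal to $y$ and to the range of $Z$. Replace $z_1$ by the columns $z_1+\epsilon u_i$, with $\epsilon\neq0$. The new design is regular. By Properties 1, 2 and 4, its fit is fixed by the symmetries of the simplex, so the new columns have equal coefficients and the fit lies in the range of $Z$. When these coefficients are summed, the estimate converges to $\hat\beta(Z)$ as $\epsilon\to0$, by (F2) and Property 6(a).

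### *Four lemmas*

**Lemma A1.** *Let $T_0$ be full, with $d\geqslant4$, fit $\mu$ and sign vector $s$. There is a Lie algebra $\mathfrak g$ of linear maps of $E$ with the following properties.*

(i) *Each $L_j=\{v\in E:ve_j^{\mathrm T}\in\mathfrak g\}$ has codimension at most one in $E$.*

(ii) *Let $G\subset\mathrm{GL}(E)$ be a closed subgroup whose Lie algebra lies in $\mathfrak g$. If $g_t$ is a path in $G$ from the identity along which $\mathrm{sgn}\{(T_0g_t)^{-1}\mu\}=s$, then $f(T_0g_t)=\mu$ throughout.*

*Proof.* Let $V$ be the range of $T_0$. Among the isomorphisms $E\to V$, those with $\mathrm{sgn}\{\hat\beta(T)\}=s$ form an open set; let $\mathcal C$ be its component containing $T_0$. Write $X_A\phi(T)$ for the derivative of $\phi(Te^{tA})$ at $t=0$, and $\mathrm dT$ for right Haar measure. Define $\mathfrak g$ as the set of $A$ such that

$$
\int f(T)\,X_A\phi(T)\,\mathrm dT=0
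$$

for all smooth $\phi$ with compact support in $\mathcal C$. This is a Lie algebra, because $X_{[A,B]}=X_AX_B-X_BX_A$.

For $A\in\mathfrak g$, the integral $\int f(Te^{tA})\phi(T)\,\mathrm dT$ has zero derivative for small $t$. Since $f$ is continuous, it is constant on every arc $Te^{tA}$ contained in $\mathcal C$. It is therefore locally constant on $\mathcal C\cap T_0G$. In (ii), the set of $t$ with $T_0g_t\in\mathcal C$ and $f(T_0g_t)=\mu$ is thus open. It is closed by continuity and the assumption on the signs, so (ii) follows.

For (i), fix $j$ and a two-dimensional subspace $H\subset E$. It suffices to find a nonzero vector in $H\cap L_j$. Put $T^v=T(I+ve_j^{\mathrm T})$, and let $Z(T,v)$ be the design obtained from $T$ by replacing $t_j$ with the twins $t_j+Tv$ and $t_j-Tv$. Let $U$ be a connected open set whose closure is a compact subset of $\mathcal C$.

We claim that, for all small $v$ and all $T\in U$, the estimate for $Z(T,v)$ has exactly one zero entry, and that it belongs to a twin. There is a zero entry because $Z(T,v)$ is not regular. Suppose that the coefficient of $t_i$, $i\neq j$, vanished along a sequence $v\to0$, $T\to T^*\in\mathcal C$. Deleting that column and passing to the limit, we would find by (F2) that $f(T^*)$ lies in the range of $T^*$ without its $i$th column. This is impossible because $T^*$ is full. Hence a twin is dropped. The remaining design, $T^v$ or $T^{-v}$, is full for small $v$, and the claim follows.

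Since $Z(MT,v)=MZ(T,v)$, fact (F3) and the claim show that the same twin is dropped for all $T\in U$. For small $\epsilon$, the circle $\{v\in H:\|v\|_2=\epsilon\}$ is therefore covered by the closed sets

$$
\Gamma_\pm=\big\{v: f\{Z(T,v)\}=f(T^{\pm v})\text{ for all }T\in U\big\}.
$$

Property 2 gives $\Gamma_-=-\Gamma_+$, so both sets are nonempty and they must intersect. At a common point, $f(T^v)=f(T^{-v})$ throughout $U$.

Apply this to sets $U_i$ increasing to $\mathcal C$ and radii $\epsilon_i\to0$, obtaining points $v_i$. Along a subsequence, $v_i/\epsilon_i$ converges to a unit vector $v\in H$. For each $\phi$ and all large $i$, invariance of the measure gives

$$
\int f(T)\big[\phi\{T(I+v_ie_j^{\mathrm T})^{-1}\}-\phi\{T(I-v_ie_j^{\mathrm T})^{-1}\}\big]\,\mathrm dT=0 .
$$

Dividing by $\epsilon_i$ and taking the limit yields $ve_j^{\mathrm T}\in\mathfrak g$. □

**Lemma A2.** *The algebra $\mathfrak g$ contains either the algebra $\mathfrak{sl}(E)$ of traceless maps, or $\mathfrak g_w=\{A:w^{\mathrm T}A=0\}$ for some nonzero $w\in E$.*

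*Proof.* Let $\bar e_j$ be the projection of $e_j$ onto $E$. These vectors span $E$, and any three of them are independent. Write $L_j=\ell_j^\perp$ with $\ell_j\in E$, possibly zero.

Let $j\neq k$, $v\in L_k$, and $u\in L_j$ with $u_k=0$. Then $[ue_j^{\mathrm T},ve_k^{\mathrm T}]=v_j\,ue_k^{\mathrm T}$. Hence either $v_j=0$ throughout $L_k$, or $L_j\cap\bar e_k^\perp\subset L_k$. It follows that

$$
\ell_k\in\mathbb R\bar e_j\ \cup\ \mathrm{span}(\ell_j,\bar e_k)\qquad(j\neq k). \tag{A1}
$$

Suppose that $\ell_k\in\mathbb R\bar e_k$ for every $k$. In the coordinates $\beta_1,\ldots,\beta_d$ on $E$, the algebra then contains all off-diagonal matrix units, and these generate $\mathfrak{sl}(E)$.

Otherwise take $w=\ell_k\notin\mathbb R\bar e_k$, and let $\Pi=\mathrm{span}(w,\bar e_k)$. If $\bar e_j\notin\Pi$, then (A1) gives $\ell_j\in\Pi\setminus\mathbb R\bar e_k$. Exchanging $j$ and $k$ in (A1) now gives $\ell_j\in\mathrm{span}(w,\bar e_j)\cap\Pi$, so $\ell_j$ is a nonzero multiple of $w$.

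There are at least two such $j$, and at most one index $i\neq k$ with $\bar e_i\in\Pi$. Applying (A1) to $\ell_i$ with two of these $j$ gives $\ell_i\in\mathrm{span}(w,\bar e_i)\subset\Pi$. If $w$ is parallel to $\bar e_i$, then $\ell_i\in\mathbb Rw$. If not, (A1) applied to $\ell_j$ gives $w\in\mathrm{span}(\ell_i,\bar e_j)$, and again $\ell_i\in\mathbb Rw$ because $\bar e_j\notin\Pi$. Thus every $L_j$ contains $w^\perp$, and $\mathfrak g\supset\mathfrak g_w$. □

**Lemma A3.** *Let $T$ be full, with range $V$, fit $\mu$ and sign vector $s$. Let $\bar y$ be the projection of $y$ onto $V$, and let $\theta_T\in V$ satisfy $\theta_T^{\mathrm T}Tb=s^{\mathrm T}b$ for all $b\in E$. Then $\mu\in\mathrm{span}(\bar y,\theta_T)$. If $d\geqslant4$ and $\mu\notin\mathbb R\bar y$, then also $L_j\supset E\cap s^\perp$ for every $j$.*

*Proof.* Assume first that $d\geqslant4$. We may suppose that $\mu\notin\mathbb R\bar y$.

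*Step* 1. A rotation $R$ of $V$ that fixes $\bar y$ satisfies $f(RT)=R\mu$. If $\mathfrak g\supset\mathfrak{sl}(E)$, Lemma A1(ii) would give $R\mu=\mu$ for all such $R$ near the identity, forcing $\mu\in\mathbb R\bar y$. Hence $\mathfrak g\supset\mathfrak g_w$.

Define $\theta\in V$ by $\theta^{\mathrm T}T=w^{\mathrm T}$ on $E$, and let $G=\{g\in\mathrm{GL}(E):w^{\mathrm T}g=w^{\mathrm T}\}$. If $R$ fixes both $\bar y$ and $\theta$, then $T^{-1}RT\in G$, so $R\mu=\mu$ when $R$ is near the identity. Since $d\geqslant4$, it follows that

$$
\mu=\alpha\bar y-\lambda\theta,\qquad\lambda\neq0,\qquad\theta\notin\mathbb R\bar y .
$$

It remains to show that $w$ is proportional to $s$ as a linear function on $E$.

*Step* 2. Put $m=\theta^{\mathrm T}\mu$ and $B=\{b\in E:\mathrm{sgn}(b)=s,\ w^{\mathrm T}b=m\}$. We show that

$$
f(T')=\mu\quad\text{for every isomorphism }T':E\to V\text{ with }\theta^{\mathrm T}T'=w^{\mathrm T},\ T'^{-1}\mu\in B. \tag{A2}
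$$

The group $G$ is transitive on $\{b\neq0:w^{\mathrm T}b=m\}$. These isomorphisms therefore form a fibre bundle over the convex set $B$, with fibre the stabilizer of a point. If $m\neq0$, the stabilizer is $\mathrm{GL}(d-1)$. If $m=0$, it is the block triangular group with diagonal blocks $1$, $\mathrm{GL}(d-2)$ and $1$. In either case the bundle has two components, distinguished by orientation.

Lemma A1(ii) gives (A2) on the component of $T$. A reflection of $V$ that fixes $\bar y$ and $\theta$ exchanges the components and fixes $\mu$, which gives (A2) on the other.

*Step* 3. The set $B$ is bounded. If not, take $b_i\in B$ with $\|b_i\|_2\to\infty$, and $x\in V$ with $\theta^{\mathrm T}x=1$ and $\mu\notin\mathbb Rx$. The map

$$
T_i=xw^{\mathrm T}+(\mu-mx)\,b_i^{\mathrm T}/\|b_i\|_2^2
$$

lies in the affine space of maps $E\to V$ with $\theta^{\mathrm T}T'=w^{\mathrm T}$ and $T'b_i=\mu$. That space contains an isomorphism, so isomorphisms are dense in it, and (A2) gives $f(T_i)=\mu$. In the limit, $\mu=f(xw^{\mathrm T})\in\mathbb Rx$, a contradiction.

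Consequently $w^{\mathrm T}b\neq0$ whenever $\mathrm{sgn}(b)=s$, since otherwise $B$ would contain a ray in the direction $b$. Changing the sign of $w$ if necessary, we have $w^{\mathrm T}b>0$ for all such $b$, and $m>0$.

*Step* 4. Let $h=s_je_j-s_ke_k$ with $j\neq k$, where in the log-contrast model we require $s_j=s_k$. These vectors span $E\cap s^\perp$. The reflection $\pi$ of $E$ in $h^\perp$ is a transposition, possibly with sign changes in the linear model, so $f(T'\pi)=f(T')$ for all $T'$.

Suppose that $w^{\mathrm T}h\neq0$. By Step 3 there is $b_0\in E\cap h^\perp$ with $\mathrm{sgn}(b_0)=s$ and $w^{\mathrm T}b_0=1$. Choose a unit vector $u\in V$ orthogonal to $\bar y$ such that $\delta=u^{\mathrm T}\theta$ is small and nonzero. The projection of $\mu$ onto $u^\perp$ is $\mu_0=\mu+\lambda\delta u$, and $m_0=\theta^{\mathrm T}\mu_0=m+\lambda\delta^2$ is positive. Define $T'$ by

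$$
T'h=(w^{\mathrm T}h/\delta)\,u,\qquad T'b_0=\mu_0/m_0,
$$

and by any isomorphism from $E\cap\{h,w\}^\perp$ onto $V\cap\{u,\theta\}^\perp$. Then $T'$ is an isomorphism, $\theta^{\mathrm T}T'=w^{\mathrm T}$, and

$$
T'^{-1}\mu=m_0b_0-\lambda\delta^2h/(w^{\mathrm T}h)
$$

has sign vector $s$ for small $\delta$. Hence $f(T')=\mu$ by (A2).

The reflection $R$ in $u^\perp$ fixes $y$ and satisfies $RT'=T'\pi$, so $R\mu=\mu$. This contradicts $u^{\mathrm T}\mu=-\lambda\delta\neq0$. Thus $w$ is orthogonal to $E\cap s^\perp$, which proves both assertions for $d\geqslant4$.

*Step* 5. If $d\leqslant3$, apply (F4) with $l=3$, which is possible because $n\geqslant7$. For small $\epsilon$ the new design is full, has dimension $d+3\geqslant4$, and has the same $\bar y$ and $\theta_T$. Its fit lies in $\mathrm{span}(\bar y,\theta_T)$ and converges to $\mu$. □

By Lemma A3, every full design satisfies

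$$
t_j^{\mathrm T}\rho-\gamma=\lambda s_j\quad(j=1,\ldots,r),\qquad\rho=\alpha y-\mu, \tag{A3}
$$

for some $(\alpha,\lambda,\gamma)$, with $\gamma=0$ in the linear model. Call a full design *nondegenerate* if $\bar y$ and $\theta_T$ are independent. The linear system (A3) then has full column rank, so it determines $(\alpha,\lambda,\gamma)$ continuously from the columns and the fit. Nondegeneracy holds as soon as three columns, or two in the linear model, have distinct marginal scores.

Write $c(z)=z^{\mathrm T}\rho-\gamma$, and let $b(z)$ be the last entry of $\hat\beta(T,z)$.

**Lemma A4.** *Let $T$ be nondegenerate and, if $d\geqslant n-1$, let $t_2,\ldots,t_r$ have distinct marginal scores. Then $\lambda\geqslant0$. If moreover $(T,z)$ is in general position and $b(z)=0$, then $|c(z)|\leqslant\lambda$.*

*Proof.* We begin with a persistence property.

(F5) If $T$ is nondegenerate, $(T,z)$ is regular, $b(z)=0$ and $|c(z)|\neq|\lambda|$, then the last coefficient vanishes for all designs near $(T,z)$.

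Otherwise, by (F1), there would be full designs converging to $(T,z)$. Their first $r$ equations in (A3) force their parameters to converge to $(\alpha,\lambda,\gamma)$. Their last equation then gives $|c(z)|=|\lambda|$, a contradiction.

Say that a violation occurs if $\lambda<0$, or if some $z$ as in the statement has $b(z)=0$ and $|c(z)|>|\lambda|$. We exclude violations by induction on $d$.

*Case* 1: $d\leqslant n-2$. By (F5), a violation persists under small perturbations, so we may assume that $y\notin V$. Let $\mathcal A$ be the affine hull of the columns in the log-contrast model, and their span in the linear model. Then $(T,z)$ is regular exactly when $z\notin\mathcal A$. Since $\mathcal A$ has codimension at least two, the sets

$$
\Omega_\pm=\{z\notin\mathcal A:\pm c(z)>|\lambda|\},\qquad\Omega_0=\{z\notin\mathcal A:|c(z)|<|\lambda|\}
$$

are connected. By (F1) and (F5), $\mathrm{sgn}\{b(z)\}$ is constant on each.

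Fix $j$, and let $V_j$ be the range of $T$ without its $j$th column. Then $(V+\mathbb Ry)^\perp$ is a nonzero hyperplane in $(V_j+\mathbb Ry)^\perp$. Choose a unit vector $u$ in the latter space, close to the hyperplane but not in it. We have $u^{\mathrm T}T=\delta e_j^{\mathrm T}$ on $E$, with $\delta$ small and nonzero.

Put $z=t_j-2\delta u$, which lies outside $\mathcal A$. The reflection in $u^\perp$ fixes $y$ and acts on $(T,z)$ by exchanging $t_j$ and $z$. These two columns therefore have equal coefficients. With $\beta=\hat\beta(T)$, fact (F2) and Property 6(a) give $2b(z)\to\beta_j$ as $\delta\to0$. Also,

$$
c(z)=\lambda s_j+2\delta\,u^{\mathrm T}\mu=s_j(\lambda+2\delta^2|\beta_j|).
$$

Both signs occur among the $s_j$ in the log-contrast model, and in the linear model we may replace $z$ by $-z$. Hence there are points $z_\pm\notin\mathcal A$ such that $\pm b(z_\pm)>0$ and $\pm c(z_\pm)$ exceeds $\lambda$ by an arbitrarily small amount.

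If $\lambda<0$, both points lie in $\Omega_0$, which is impossible. So $\lambda\geqslant0$ and $z_\pm\in\Omega_\pm$. It follows that $b$ vanishes nowhere on $\Omega_+\cup\Omega_-$, and there is no violation.

*Case* 2: $d\geqslant n-1\geqslant6$. Suppose that a violation occurs; we produce one in smaller dimension. Let $L=E\cap s^\perp$ if $\lambda\neq0$, and $L=L_1$ if $\lambda=0$. By Lemmas A1 and A3, $L\subset L_1$ and $L$ has codimension at most one. Moreover $\rho^{\mathrm T}Tv=\lambda s^{\mathrm T}v=0$ on $L$.

Choose a nonzero $v\in L$ supported on $\{2,3,4\}$, and define $M_t\in\mathrm{GL}(V)$ by $M_tT=T(I-tve_1^{\mathrm T})$. This moves only the first column, and

$$
(M_tT)^{-1}\mu=\beta+t\beta_1v,\qquad\rho^{\mathrm T}M_t=\rho^{\mathrm T},
$$

where $\beta=\hat\beta(T)$. After changing the sign of $v$ if necessary, there is a first $t_0>0$ at which an entry of $\beta+t\beta_1v$ vanishes. Lemma A1(ii) and continuity give $f(M_tT)=\mu$ on $[0,t_0]$. Along this path, (A3) holds with the original parameters and $c(M_tz)=c(z)$.

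Replace $M_t$ by a close admissible path $M_t'$ with the same endpoints, and stop at the first time $t_1\leqslant t_0$ at which $M_t'T$ is not full. Up to and including $t_1$, columns $1,5,\ldots,r$ remain selected and columns $2,\ldots,r$ keep distinct marginal scores. Since $d\geqslant6$, the selected columns form a nondegenerate design. Its parameters, and the value of $c$ at $M_t'z$, are uniformly close to the original ones. The strict inequality in the violation is therefore preserved.

If the violation involves $z$, we must also check that its coefficient stays zero. The set of $t<t_1$ at which this coefficient is zero is closed by (F3). It is open by (F5) if $d=n-1$. If $d=n$, it is open by parsimony, since the other coefficients remain nonzero and the whole design is not regular. By (F3), the coefficient is then zero at $t_1$ too.

Deleting the columns of $M_{t_1}'T$ whose coefficients vanish now gives a violation with smaller $d$, for a design that satisfies the hypotheses of the lemma. □

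### *Proofs of the main results*

*Proof of Theorem* 1. If $\hat\beta=0$, take $\alpha=\lambda=\gamma=0$. Otherwise $T=Z_{\hat S}$ is full; let $\mu$ be its fit. If $d\geqslant2$, Condition 1 makes $T$ nondegenerate. Every unselected column $z$ has $b(z)=0$ by Property 3, so (A3) and Lemma A4 give (2).

Let $d=1$. For any $(a_1,a_2)\in\mathbb R^2$, put $\rho=a_1y-a_2\mu$. The equations $t_j^{\mathrm T}\rho-\gamma=\lambda s_j$ now define $\lambda$ and $\gamma$ as linear functions of $(a_1,a_2)$. By Condition 1(ii), $\lambda\neq0$ at $(1,0)$, so $K=\{a_2\geqslant0,\lambda\geqslant0\}$ is a sector with angle strictly between $0$ and $\pi$. For each unselected column $z$, define the closed convex cone

$$
K_z=\{(a_1,a_2)\in K:|z^{\mathrm T}\rho-\gamma|\leqslant\lambda\}.
$$

Any one or two of these cones have a nonzero common point. To see this, adjoin the corresponding columns to $T$, and split a column of $T$ as in (F4) with $l=1$. Perturb the resulting regular design slightly so that Condition 1 holds. Both copies are selected, as is any other column of $T$, with their original signs. The case $d\geqslant2$ therefore gives (2), with some $\alpha_\epsilon$. Divide (2) by $(1+\alpha_\epsilon^2)^{1/2}$, and let $\epsilon$ and the perturbation tend to zero along a subsequence on which the normalized vector $(\alpha_\epsilon,1)$ converges. Its limit is the required point.

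Finitely many pairwise intersecting intervals have a common point, so there is a nonzero $(a_1,a_2)\in K$ that lies in every $K_z$. If $a_2=0$, then $\lambda>0$, and Condition 1(ii) makes all the inequalities strict; we may then increase $a_2$ slightly. Dividing by $a_2$ gives (2).

Finally, (2) is the optimality condition for (1) with response $\alpha y$. It implies $\alpha y^{\mathrm T}Z\hat\beta=\|Z\hat\beta\|_2^2+\lambda\|\hat\beta\|_1$, which is positive by parsimony when $\hat\beta\neq0$. Hence $\alpha\neq0$, and the last assertion follows by rescaling. □

*Proof of Theorem* 2. Condition 1(ii) holds almost surely. On the event of sign recovery, the equalities in (2) give $\alpha Py-Z\hat\beta=\lambda\theta$. The inequalities become

$$
|\lambda\eta_j+\alpha\zeta_j|\leqslant\lambda\qquad(j\notin S),
$$

which proves (ii) with $t=\lambda/\alpha$.

Moreover $\alpha\theta^{\mathrm T}y=\|\hat\beta\|_1+\lambda\|\theta\|_2^2>0$. Sign recovery therefore requires

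$$
\eta_j\,\zeta_j\,\theta^{\mathrm T}y\leqslant0\quad\text{whenever }|\eta_j|\geqslant1. \tag{A4}
$$

By general position, $\zeta_j$ is a centred normal variable with positive variance. It is independent of $\theta^{\mathrm T}y$, and (i) follows.

For (iii), the oracle estimator almost surely has support $S$, and the proof of (ii) applies to each of its finitely many possible sign vectors. Almost surely, $Py$ is linearly independent of each corresponding $\theta$. Then $Z\hat\beta=Py$ forces $t=0$, and hence $\zeta_j=0$, an event of probability zero. □

*Proof of Corollary* 1. The design is almost surely in general position. By symmetry of (A4), assume that $\bar s\geqslant0$. The vectors $\theta$ and $(I-P)\varepsilon$ are orthogonal, and together with $y$ they are independent of $\bar z$ and of the columns outside $S$. Thus

$$
\eta_j=\bar s+\|\theta\|_2(g_j-g_0),\qquad\zeta_j=\|(I-P)\varepsilon\|_2(g_j'-g_0'),
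$$

where $g_0$ and $g_0'$ are $O_{\mathrm p}(1)$, and the $g_j$ and $g_j'$, $j\notin S$, are independent standard normal variables given $(Z_S,\varepsilon)$. Among the indices with $\zeta_j\theta^{\mathrm T}y>0$, the largest value of $g_j-g_0$ is therefore $\{2\log(p-k)\}^{1/2}\{1+o_{\mathrm p}(1)\}$.

The Gram matrix of $Z_S$ on $E_k$ is Wishart, so $k(1-\bar s^2)/\|\theta\|_2^2$ is chi-squared with $n-\dim E_k+1\leqslant n$ degrees of freedom. Hence

$$
\frac{(1-\bar s)^2}{\|\theta\|_2^2}\leqslant\frac{n(1-\bar s)}{k(1+\bar s)}\{1+o_{\mathrm p}(1)\}\leqslant c\log(p-k)\{1+o_{\mathrm p}(1)\}.
$$

Since $c<2$, with probability tending to one some $j$ has $\eta_j>1$ and $\zeta_j\theta^{\mathrm T}y>0$, so that (A4) fails. □
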